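\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\rej}{\mathrm{reject}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Power Limits of Marginal-Statistic Based\\ Conditional Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional randomization test (CRT) of $X\indep Y|Z$ evaluates a statistic on many resampled copies of $X$. Several methods use a marginal statistic for this purpose, that is, one that reads $X$ and $Y$ but not $Z$. We determine how powerful a CRT with such a statistic can be. At any null under which $X$ has a positive continuous density given $Z$, we find the exact limiting power envelope against $n^{-1/2}$-alternatives. It covers all measurable marginal statistics, and all exact or independently trained samplers that keep the level. The envelope does not change if the statistic may also read $o(n)$ bits about the sample of $Z$. Whenever it is below the unrestricted optimum, any linear number of bits raises it. We compute it in closed form for the Gaussian linear model. Against fixed alternatives under which resampling preserves the law of $(X,Y)$, a level-$\alpha$ marginal CRT with the exact sampler has power at most $2\rho/(1+\rho)+3\sqrt\alpha$ for every $n$. Here $\rho$ bounds the maximal correlation between a copy and $Z$ given $Y$, and the first term is sharp. Finally, an example with no conditional density shows that a marginal CRT can be fully efficient even when all pairwise marginals agree with the null.
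\end{abstract}

\section{Introduction}

Conditional independence testing (CIT) is a basic step in causal discovery and variable selection. We observe $n$ i.i.d.\ copies of $(X,Y,Z)$, collected in $\bm X$, $\bm Y$ and $\bm Z$, and test
\[
H_0: X\indep Y|Z\quad\mbox{versus}\quad H_1: X\not\!\indep Y|Z .
\]
The three variables may take values in arbitrary Polish spaces. The conditional randomization test (CRT) of \citet{candes} draws copies $\widetilde{\bm X}^{(1)},\ldots,\widetilde{\bm X}^{(M)}$ from the law of $\bm X$ given $\bm Z$. It evaluates one statistic on the data and on each copy, with results $T$ and $T^{(1)},\ldots,T^{(M)}$, and rejects when
\begin{equation}\label{pvalue}
\frac{1+\sum_{m=1}^M 1\{T^{(m)}\ge T\}}{1+M}\le\alpha .
\end{equation}

Evaluating a statistic of a high-dimensional $\bm Z$ on every copy is expensive. A cheap substitute is a \emph{marginal statistic} $T(\bm X,\bm Y)$, and we call the resulting test a \emph{marginal CRT}. \citet{bellot} combine such statistics with a learned sampler. \citet{li}, whose sampler is a nearest-neighbor rule, point out that marginal statistics can lose power. They therefore estimate conditional mutual information on the data, but to save computation they return to marginal mutual information on the copies. This raises the question studied here: how much power is available when the statistic evaluated on the copies does not read $\bm Z$?

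Data processing does not answer this question. The critical value of a marginal CRT depends on all of $\bm Z$, so the test is not a function of $(\bm X,\bm Y)$. We will see that its power can tend to one although $T$ and $T^{(m)}$ have exactly the same distribution.

Existing power analyses concern either unrestricted statistics or particular ones. \citet{katsevich} identify the most powerful CRT against a point alternative. \citet{wang} compute the limiting power of several statistics, among them the marginal covariance. \citet{niu} prove a semiparametric optimality result for a test that is asymptotically equivalent to the distilled CRT of \citet{liu}. To our knowledge, the optimum over all marginal statistics has not been found before.

The closest mathematical work is on distributed testing at zero rate, since one can picture one party holding $(\bm X,\bm Y)$ and another holding $(\bm Y,\bm Z)$. For finite alphabets, \citet{han} and \citet{shalaby} obtained the error exponent. \citet{amari} expressed the Fisher information in the two marginal types as a projection, and \citet{watanabe} studied optimal tests with permutation-invariant encoders. Our projection is a conditional version of that of Amari and Han. These results do not give the converse that we need. Exponents do not resolve contiguous alternatives, and types give no reduction when $Y$ is continuous, because sorting by $\bm Y$ makes any statistic permutation invariant. \citet{hadar} did prove local lower bounds for unrestricted protocols, for a binary or Gaussian correlation. They reduce to the independent case by shared randomness and then use strong data processing. Our Lemma~\ref{compare} follows that plan.

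Our contributions are the following. First, under a local positivity assumption on the density of $X$ given $Z$, we obtain the exact local power envelope of marginal CRTs, with no smoothness or symmetry condition on the statistic. Second, in the same setting, no summary of $\bm Z$ with $o(n)$ bits raises the envelope, while any linear number of bits does unless the envelope is already optimal. Third, we evaluate the envelope in the Gaussian linear model and exhibit a statistic that attains it. It is strictly better than the marginal covariance whenever $X$ and $Y$ are correlated. Fourth, for fixed alternatives under which exact resampling preserves the law of $(X,Y)$, we bound the power by a function of a maximal correlation. This bound is sharp as $\alpha\to0$.

\section{Threshold Tests}

We first isolate the one property of marginal CRTs that our local bound uses, and then prove a comparison inequality that holds for every sample size.

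\subsection{CRTs as Threshold Tests}

Let $\omega$ be a random element independent of the data. Its law is held fixed whenever two laws of the data are compared. A \emph{threshold test with a $K$-valued summary} rejects when
\begin{equation}\label{threshold}
T(\bm X,\bm Y,S,\omega)>c(\bm Y,\bm Z,\omega),\qquad S=S(\bm Y,\bm Z,\omega)\in\{1,\ldots,K\}.
\end{equation}
The functions $T$, $c$ and $S$ are arbitrary measurable functions, with $T$ real and $c$ possibly infinite.

The CRT (\ref{pvalue}) rejects exactly when $T$ exceeds the $k$th largest of the $T^{(m)}$, where $k=\lfloor\alpha(M+1)\rfloor$. It never rejects if $k=0$. Hence a marginal CRT is a threshold test with $K=1$, and a CRT whose statistic also reads $b$ bits computed from $(\bm Y,\bm Z)$ is a threshold test with $K=2^b$. This is true for any sampler that does not read $\bm X$. In particular, $\omega$ may contain a separate training sample of pairs $(X,Z)$, as in the nearest-neighbor sampler of \citet{li}.

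\subsection{Theoretical Results}

Let $\Lambda$ be a law under which $X\indep Z|Y$. Let $\kappa$ be a function with $|\kappa|\le\epsilon$, where $0<\epsilon\le1$, and
\begin{equation}\label{centered}
E_\Lambda(\kappa|X,Y)=E_\Lambda(\kappa|Y,Z)=0 .
\end{equation}
For any law $P_*$ and any $\delta\in(0,1]$, we compare
\begin{equation}\label{mixture}
P_0=(1-\delta)P_*+\delta\Lambda\quad\mbox{and}\quad P_1=(1-\delta)P_*+\delta(1+\kappa)\Lambda .
\end{equation}

Generate each observation by first choosing its mixture component. Condition on $\omega$, on these choices, on $\bm Y$, and on all observations drawn from $P_*$. By (\ref{centered}), the conditioning variables have the same law under $P_0$ and $P_1$. Let $U$ and $V$ be the vectors of the remaining $X_i$ and $Z_i$. The remaining pairs $(X_i,Z_i)$ are independent of each other. The laws of $U$ and of $V$ are the same under both hypotheses, and $U$ and $V$ are independent under $P_0$. The test now has the form $T(U,S)>c(V)$ with $S=S(V)$.

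We next round the critical value. Fix an integer $N\ge1$, and put
\[
F_\sigma(t)=\Pr\{T(U,\sigma)>t\},\qquad t_{\sigma,\ell}=\inf\{t:F_\sigma(t)\le \ell/N\},\qquad L=\lceil NF_S(c)\rceil .
\]
The pair $W=(S,L)$ is a function of $V$ with at most $K(N+1)$ values. Since $c\ge t_{S,L}$, rejection implies the event $A=\{T(U,S)>t_{S,L}\}$, which depends only on $(U,W)$. Right continuity gives $F_S(t_{S,L})\le L/N\le F_S(c)+1/N$. By independence under $P_0$,
\begin{equation}\label{round}
\Pr\nolimits_0(A)\le\Pr\nolimits_0(\rej)+1/N .
\end{equation}
The law of $(U,W)$ under $P_0$ is the product of its two marginals under $P_1$. Writing $I$ for mutual information under $P_1$, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\Pr\nolimits_1(A)\le\Pr\nolimits_0(A)+\sqrt{I(W;U)/2}.
\end{equation}

It remains to bound $I(W;U)$. Let $\mu$ and $\pi$ be the laws of one remaining $X_i$ and $Z_i$. If $\pi$ is replaced by $\pi'\ll\pi$ and the channel from $Z_i$ to $X_i$ is kept, then $X_i$ has a law $\mu'$ with $d\mu'/d\mu=1+\int\kappa\,d(\pi'-\pi)$. Therefore
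\[
D_{KL}(\mu'\|\mu)\le\chi^2(\mu'\|\mu)\le4\epsilon^2d_{TV}(\pi',\pi)^2\le2\epsilon^2D_{KL}(\pi'\|\pi).
\]
We tensorize this strong data processing inequality in the standard way \citep{ahlswede,anantharam}. Given $Z_i$, the variable $X_i$ is independent of $(W,X_{<i})$. Given $Z_{<i}$, the vector $X_{<i}$ is independent of $V$. Hence
\begin{align*}
I(W;U)=\sum_iI(W,X_{<i};X_i)&\le2\epsilon^2\sum_iI(W,X_{<i};Z_i)\\
&\le2\epsilon^2\sum_iI(W,Z_{<i};Z_i)=2\epsilon^2I(W;V)\le2\epsilon^2\log\{K(N+1)\}.
\end{align*}
Take $N=\lceil1/\epsilon\rceil$, so that $1/N\le\epsilon$ and $N+1\le3/\epsilon$. Combining this with (\ref{round}) and (\ref{pinsker}) and averaging over the conditioning variables proves the following lemma.

\begin{lem}\label{compare}
For the laws in (\ref{mixture}), every $n$, and every threshold test with a $K$-valued summary,
\[
P_1^n(\rej)\le P_0^n(\rej)+2\epsilon\sqrt{\log(3K/\epsilon)} .
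\]
\end{lem}

The error term does not depend on $n$. For $\epsilon$ of order $n^{-1/2}$, it vanishes whenever $\log K=o(n)$.

\section{Marginal-Statistic Based CIT}

We now find the directions to which Lemma~\ref{compare} applies and deduce the power envelope. The proofs for this section are in the Supplementary Materials.

\subsection{The Projected Score}

Fix a law $Q$ that satisfies $H_0$. In this subsection, expectations, norms and inner products are taken under $Q$.

\medskip
\noindent{\bf Assumption 1.} Given $Z$, the variable $X$ has a density $p(x|z)$ with respect to a $\sigma$-finite measure $\nu$. There are increasing sets $\mathcal X_j$ and $\mathcal Z_j$, with $Q(X\in\mathcal X_j)\to1$ and $Q(Z\in\mathcal Z_j)\to1$, and constants $c_j>0$, such that $p(x|z)\ge c_j$ on $\mathcal X_j\times\mathcal Z_j$.
\medskip

Taking compact sets shows that every positive continuous $p(x|z)$ qualifies. So does a binary $X$ with propensity in $(0,1)$. So does $X=m(Z)+\varepsilon$, for any measurable $m$ and any independent noise with a positive continuous density. Nothing is assumed about $Y$.

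A sequence of laws $P_n$ has \emph{score} $s\in L^2(Q)$ if
\[
\int\Big\{\sqrt n\big(\sqrt{dP_n}-\sqrt{dQ}\big)-\tfrac12s\sqrt{dQ}\Big\}^2\to0 .
\]
Let $Q_n$ be the null law obtained from $P_n$ by redrawing $X$ from $p(\cdot|Z)$. We call this redrawing the \emph{exact sampler}. If $X$ also has conditional density $p(x|z)$ under $P_n$, then a training sample of pairs $(X,Z)$ has the same law under $P_n$ and $Q_n$, and so can be placed in $\omega$.

For $f\in L^2(Q)$, write $f^\circ=f-E(f|Y,Z)$. Let $\Pi$ be the orthogonal projection onto
\[
\mathcal H=\mbox{the closure of }\{f^\circ: f\in L^2(Q)\mbox{ is a function of }(X,Y)\}.
\]
We call $\Pi s$ the \emph{projected score}. Note that $\Pi s=\Pi s^\circ$. Let $\mathcal G$ be the closure of the set of sums $f(X,Y)+g(Y,Z)$ with $f,g\in L^2(Q)$. It is the orthogonal sum of $\mathcal H$ and the square-integrable functions of $(Y,Z)$.

After discarding finitely many $j$, we may assume that $\mathcal X_1$ and $\mathcal Z_1$ have positive probability. Then $0<\nu(\mathcal X_j)\le1/c_j$. Let $\Lambda_j$ be the measure $\nu\otimes Q_{Y,Z}$ restricted to $\{x\in\mathcal X_j,\ z\in\mathcal Z_j\}$ and normalized. Under $\Lambda_j$, the variable $X$ is independent of $(Y,Z)$. Assumption~1 gives $Q\ge\delta_j\Lambda_j$ for some $\delta_j>0$.

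Let $\mathcal R$ be the set of functions $r=\kappa\,d\Lambda_j/dQ$, where $j$ is arbitrary and $\kappa$ is bounded and satisfies (\ref{centered}) for $\Lambda_j$. Each such $r$ is bounded, and the signed measure $rQ$ has zero marginals on $(X,Y)$ and on $(Y,Z)$. Since $d\Lambda_j/d\Lambda_{j+1}$ is bounded, $\mathcal R$ is a linear space. Lemma~\ref{compare} hides the directions in $\mathcal R$ from threshold tests, and the next lemma shows that they account for everything orthogonal to $\mathcal G$.

\begin{lem}\label{dense}
Under Assumption 1, $\mathcal R$ is dense in $\mathcal G^\perp$.
\end{lem}

\subsection{Theoretical Results}

Let $\Phi$ be the standard normal distribution function, let $\alpha\in(0,1)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Without any restriction on the test, the best limiting power of $Q_n$ against $P_n$ at level $\alpha$ is $\Phi(\|s^\circ\|-z_\alpha)$. Our main result gives the corresponding quantity for marginal statistics.

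\begin{thm}\label{main}
Let $Q$ satisfy $H_0$ and Assumption 1, and let $P_n$ have score $s$.
\begin{enumerate}
\item[(i)] Every sequence of threshold tests with $\log K_n=o(n)$ and $\limsup Q_n^n(\rej)\le\alpha$ satisfies
\begin{equation}\label{envelope}
\limsup_{n\to\infty}P_n^n(\rej)\le\Phi(\|\Pi s\|-z_\alpha).
\end{equation}
\item[(ii)] If $\Pi s\ne0$, the bound is attained by a marginal CRT with the exact sampler, $M\to\infty$, and a statistic $\sum_if_n(X_i,Y_i)$. If $\Pi s=f^\circ$ for a square-integrable $f(X,Y)$, one can take $f_n=f$.
\item[(iii)] If $\Pi s\ne s^\circ$, then for every $\tau>0$ some CRT with the exact sampler and $\log K_n\le\tau n$ has limiting power strictly above the bound (\ref{envelope}). By taking $\tau$ large, this power can be made arbitrarily close to $\Phi(\|s^\circ\|-z_\alpha)$.
\end{enumerate}
\end{thm}

We draw three conclusions. First, the Pitman efficiency of the best marginal CRT is $\|\Pi s\|^2/\|s^\circ\|^2$. No kernel, nearest-neighbor or neural statistic of $(\bm X,\bm Y)$ improves on a suitable sum, and neither does a different valid sampler. As usual for a power envelope, the optimal sum depends on the alternative. Second, any improvement requires the statistic to read a positive number of bits about $\bm Z$ per observation. Third, the theorem also covers statistics that read a fixed feature $\varphi(Z_i)$ of each observation. It suffices to replace $Y$ by $(Y,\varphi(Z))$, which affects neither $H_0$ nor Assumption~1.

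We turn to a fixed alternative $P$, with no density assumption. Let $\widetilde X$ be drawn from the true law of $X$ given $Z$. If $(\widetilde X,Y)$ has the same law as $(X,Y)$, then $X$ and $Y$ are \emph{weakly conditionally independent} in the sense of \citet{daudin}. Recall that two variables $A$ and $B$ have maximal correlation at most $\rho$ if $\Var E\{f(A)|B\}\le\rho^2\Var f(A)$ for all square-integrable $f$.

\begin{thm}\label{ceiling}
Let $0<\rho<1$. Suppose that $(\widetilde X,Y)$ has the same law as $(X,Y)$, and that $\widetilde X$ and $Z$ have maximal correlation at most $\rho$ given almost every value of $Y$. Then, for all $n$ and $M$, every marginal CRT with the exact sampler satisfies
\[
P^n(\rej)\le\frac{2\rho}{1+\rho}+3\sqrt\alpha .
\]
Conversely, for all $n$, $M$ and $\alpha\ge1/(M+1)$, the supremum of the power over such alternatives and statistics is at least $2\rho/(1+\rho)$. This remains true if we require $X\indep Y$ and $Y\indep Z$.
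\end{thm}

Thus the largest possible power tends to $2\rho/(1+\rho)$, and not to zero, as $\alpha\to0$. The theorem also characterizes consistency. Under the maximal correlation condition, some marginal CRT has a $p$-value tending to zero in probability if and only if $(X,Y)$ and $(\widetilde X,Y)$ have different laws. For necessity, apply the theorem with a small $\alpha$. For sufficiency, let $M\to\infty$ and count the pairs in a set that is more likely under the first law.

\section{Performance Evaluation}

We now evaluate the envelope in a standard model, and then give two examples that mark the limits of the theorems. All values are computed from formulas.

\subsection{Performances on the Gaussian Linear Model}

Let $Z$, $\varepsilon_X$ and $\varepsilon_Y$ be independent, centered and Gaussian, and let
\[
X=a^TZ+\varepsilon_X,\qquad Y=b^TZ+hX/\sqrt n+\varepsilon_Y .
\]
The null $Q$ has $h=0$, and the alternatives have a fixed $h>0$. Under $Q$, scale $X$ and $Y$ to have unit variance, and put $R_X^2=\Var(a^TZ)<1$, $R_Y^2=\Var(b^TZ)<1$ and $\gamma=\Cov(X,Y)$.

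\begin{cor}\label{gauss}
In this model, the largest Pitman efficiency of a threshold test with asymptotic level $\alpha$ and $\log K_n=o(n)$ is
\begin{equation}\label{eff}
\frac{(1-R_Y^2)(1+R_X^2)}{1+R_X^2-2\gamma^2}.
\end{equation}
It is attained by the marginal CRT with statistic $\sum_i(X_iY_i-\beta X_i^2)$, where $\beta=\gamma/(1+R_X^2)$.
\end{cor}

\begin{proof}
Assumption 1 holds, and $s^\circ$ is a positive multiple of $e=\varepsilon_X\varepsilon_Y$. Put $\sigma^2=1-R_X^2$ and
\[
\phi_1=(XY)^\circ=\varepsilon_XY,\qquad\phi_2=(X^2)^\circ=2\varepsilon_Xa^TZ+\varepsilon_X^2-\sigma^2 .
\]
Let $e'$ be the residual of $e$ after projection onto the span of $\phi_1$ and $\phi_2$. Since $E(e'|Y,Z)=0$, this residual is orthogonal to $1$, $Y^2$, $XY$ and $X^2$. It is an even quadratic polynomial in Gaussian variables, so $E(e'|X,Y)$ lies in the span of those four functions and must vanish. Thus $e'\perp\mathcal H$, and $\Pi e$ is the projection of $e$ onto the span of $\phi_1$ and $\phi_2$. Direct calculation gives
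\begin{gather*}
\|\phi_1\|^2=\sigma^2,\qquad\langle\phi_1,\phi_2\rangle=2\gamma\sigma^2,\qquad\|\phi_2\|^2=2(1+R_X^2)\sigma^2,\\
\|e\|^2=\langle e,\phi_1\rangle=(1-R_Y^2)\sigma^2,\qquad\langle e,\phi_2\rangle=0 .
\end{gather*}
For any $\beta$, the correlation of $e$ with $\phi_1-\beta\phi_2$ is therefore positive, and its square is
\begin{equation}\label{beta}
\frac{1-R_Y^2}{1-4\beta\gamma+2\beta^2(1+R_X^2)} .
\end{equation}
At $\beta=\gamma/(1+R_X^2)$, the function $\phi_1-\beta\phi_2$ is orthogonal to $\phi_2$, so it is a positive multiple of $\Pi e$. There (\ref{beta}) equals (\ref{eff}), and Theorem~\ref{main} applies.
\end{proof}

The dimension of $Z$ may grow with $n$ at any rate if $R_X^2$, $R_Y^2$ and $\gamma$ stay fixed. Indeed, the part of $Z$ that is independent of $(a^TZ,b^TZ)$ can be placed in $\omega$. Since $\gamma^2\le R_X^2R_Y^2$, the efficiency (\ref{eff}) is less than one whenever $R_Y^2>0$.

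Table~\ref{table} evaluates (\ref{beta}) for three statistics. The choice $\beta=0$ is the marginal covariance analyzed by \citet{wang}. The choice $\beta=\gamma/2$ is the linearization of the sample correlation, up to a function of $\bm Y$. In these settings the correlation is nearly optimal among marginal statistics, and yet even the best one can need ten times the sample size of the unrestricted test.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c|c|c}
$R_X^2$&$R_Y^2$&$\gamma$&Covariance&Linearized correlation&Best marginal statistic\\
\hline
0.5&0.5&0&0.500&0.500&0.500\\
0.5&0.5&0.5&0.500&0.727&0.750\\
0.5&0.9&0.6&0.100&0.182&0.192\\
0.9&0.9&0&0.100&0.100&0.100\\
0.9&0.9&0.9&0.100&0.669&0.679
\end{tabular}
\caption{Pitman efficiency of marginal CRTs relative to the best unrestricted test.}
\label{table}
\end{table}

The hybrid rule in Equation (6) of \citet{li} compares $\widehat I(X;Y|Z)$ with $\widehat I(\widetilde X^{(m)};Y)$. It is not a threshold test, but it does not escape the envelope at a confounded null. Suppose that $I(X;Y)>0$ under $Q$, and that under $Q$ the two estimators converge in probability to $0$ and $I(X;Y)$. Then its $p$-value $p^*$ satisfies
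\[
E(1-p^*)\le\Pr\{\widehat I(\widetilde X^{(1)};Y)<\widehat I(X;Y|Z)\}\to0 .
\]
By contiguity, its power tends to zero against every sequence of alternatives that has a score. In the Gaussian model this applies whenever $\gamma\ne0$, while the test of Corollary~\ref{gauss} has limiting power above $\alpha$.

\subsection{Performances on Two Examples}

Both examples are colliders $X\rightarrow Z\leftarrow Y$ in which $Y$ is independent of $X$ and also of $Z$. Consequently, every marginal statistic has the same distribution on the data and on the copies. We use the exact sampler, and write $\operatorname{fr}(t)$ for the fractional part of $t$.

\medskip
\noindent\textbf{Example 1.} Assumption 1 cannot be dropped from Theorem~\ref{main}. Let $Z$ be uniform on $[0,1)$. Independently of $Z$, let $Y$ and $\xi$ be uniform signs with $E(Y\xi)=\theta$, and put $X=\operatorname{fr}(Z+\sqrt2\,\xi)$. The three pairwise marginals do not depend on $\theta$, and $H_0$ holds only for $\theta=0$. For $\theta=h/\sqrt n$, the score is $s=hY\xi$. Under the null, $\xi$ is independent of $(X,Y)$ and of $(Y,Z)$, so $\Pi s=0$. The right side of (\ref{envelope}) is therefore $\alpha$.

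We use a modular sum, in the spirit of \citet{korner}. Choose a positive integer $N$ with $t=\operatorname{fr}(N\sqrt2)<n^{-2}$, and take
\[
T(\bm X,\bm Y)=\operatorname{fr}\Big(N\sum_iY_iX_i\Big)=\operatorname{fr}\Big(B+t\sum_iY_i\xi_i\Big),\qquad B=\operatorname{fr}\Big(N\sum_iY_iZ_i\Big).
\]
The variable $B$ is uniform, and is common to the data and all copies. If $1/n<B<1-1/n$, the outer fractional part has no effect on any of them. Since $t>0$, with probability at least $1-2/n$ the $p$-value equals that of the CRT based on $\sum_iY_i\xi_i$. This is the likelihood ratio ordering for every $\theta>0$. As $M\to\infty$, the marginal CRT is thus fully efficient, and consistent against every fixed $\theta>0$.

\medskip
\noindent\textbf{Example 2.} We prove the converse in Theorem~\ref{ceiling}. The building block is one step of the Pareto process of \citet{yeh}, transformed to have uniform marginals. Fix $0<\lambda<\rho$. For independent uniform variables $V$ and $V'$ on $[0,1]$, put
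\begin{equation}\label{step}
U=\min\Big\{\psi(V),\frac{V'}{1-\lambda^2}\Big\},\qquad\psi(v)=\frac{v}{\lambda^2+(1-\lambda^2)v}.
\end{equation}
Let $w(u)=1-(1-\lambda^2)u$. For $u\in[0,1]$,
\[
\Pr(U>u|V)=w(u)1\{V>\psi^{-1}(u)\},\qquad w(u)\psi^{-1}(u)=\lambda^2u,\qquad w(u)\{1-\psi^{-1}(u)\}=1-u .
\]
Hence $U$ is uniform. For $u\le u'$, the same identities give
\[
\Cov\{\Pr(U>u|V),\Pr(U>u'|V)\}=\lambda^2u(1-u')=\lambda^2\Cov(1\{U>u\},1\{U>u'\}).
\]
Step functions are dense, so $\Var E\{f(U)|V\}=\lambda^2\Var f(U)$ for all square-integrable $f$. Moreover, $\psi(v)-v$ has the maximum $\Delta=(1-\lambda)/(1+\lambda)$, attained only at $v=\lambda/(1+\lambda)$. Thus $U<V+\Delta$ almost surely.

Let $Z=(V_1,\ldots,V_d)$ be uniform on $[0,1]^d$, with $d\ge2$. Let $Y$ be independent of $Z$ and uniform on $\{1,\ldots,d\}$. Set coordinate $Y$ of $X$ equal to $\operatorname{fr}(V_Y+\Delta)$. Generate every other coordinate $j$ from $V_j$ by (\ref{step}), with independent noise. Given $Y$, the vector $X$ is uniform on the cube, so $X\indep Y$. Since $Y\indep Z$, the pair $(\widetilde X,Y)$ has the same law as $(X,Y)$. Almost surely $Y$ can be read off from $(X,Z)$, so $H_1$ holds.

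Given $Y$, the pair $(\widetilde X,Z)$ has the law of $(X,Z)$. Its conditional expectation operator is an average of $d$ tensor products. In each product, all factors fix constants and preserve mean-zero functions. On the mean-zero functions, one factor has norm $1$ and the others have norm $\lambda$. The operator therefore preserves the orthogonal Hoeffding decomposition of $L^2([0,1]^d)$. On a component that involves $k\ge1$ coordinates, its norm is at most
\[
\lambda^k+\frac{k\lambda^{k-1}}d\le\lambda+\frac1{d(1-\lambda)} .
\]
So the maximal correlation is at most $\rho$ when $d$ is large.

Let $T$ be coordinate $Y_1$ of the first observation $X_1$. An exact copy is generated by repeating the construction with a fresh index in place of $Y_1$. With probability at least $1-M/d$, none of the $M$ fresh indices equals $Y_1$, and then every $T^{(m)}$ is smaller than $V_{Y_1}+\Delta$. With probability $1-\Delta$, we have $T=V_{Y_1}+\Delta$. Hence the $p$-value equals $1/(M+1)$ with probability at least
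\[
1-\Delta-\frac Md=\frac{2\lambda}{1+\lambda}-\frac Md .
\]
Letting $d\to\infty$ and then $\lambda\uparrow\rho$ proves the claim.

\section{Conclusion}

Under a local positivity assumption on the conditional density, the cost of leaving $Z$ out of a CRT statistic is exactly the loss incurred by projecting the score onto $\mathcal H$. A more elaborate marginal statistic does not reduce this cost, and neither does a sublinear summary of $\bm Z$. Against weakly conditionally independent alternatives with maximal correlation at most $\rho$, the largest power at small levels is $2\rho/(1+\rho)$. We have not determined the exact envelope for a given positive number of bits per observation, or the exact supremum in Theorem~\ref{ceiling} at a fixed $\alpha$.

\section{Supplementary Materials}

\subsection{Proof of Lemma \ref{dense}}

Elements of $\mathcal R$ are orthogonal to $\mathcal G$. It is therefore enough to show that every $h\in L^2(Q)$ orthogonal to $\mathcal R$ lies in $\mathcal G$.

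Since $Q\ge\delta_j\Lambda_j$, we have $h\in L^2(\Lambda_j)$. Under $\Lambda_j$, the conditional expectations given $(X,Y)$ and given $(Y,Z)$ commute, and their product is the conditional expectation given $Y$. Hence
\[
D_jf=f-E_{\Lambda_j}(f|X,Y)-E_{\Lambda_j}(f|Y,Z)+E_{\Lambda_j}(f|Y)
\]
defines an orthogonal projection of $L^2(\Lambda_j)$. For bounded $f$, the function $\kappa=D_jf$ is bounded and satisfies (\ref{centered}). Orthogonality to $\mathcal R$ gives $E_{\Lambda_j}(fD_jh)=E_{\Lambda_j}(hD_jf)=0$ for all such $f$, so $D_jh=0$. That is,
\[
h=f_j(x,y)+g_j(y,z)\quad\Lambda_j\mbox{-almost everywhere},\qquad f_j,g_j\in L^2(\Lambda_j).
\]

Let $\nu_1$ be $\nu$ restricted to $\mathcal X_1$ and normalized. Define
\[
g(y,z)=\int h(x,y,z)\,\nu_1(dx),\qquad\bar f_j(x,y)=f_j(x,y)-\int f_j(x',y)\,\nu_1(dx'),
\]
with the value zero where an integral does not exist. For each $j$, both integrals exist and $h-g=\bar f_j$, $\Lambda_j$-almost everywhere. The law $Q$ is absolutely continuous with respect to $\nu\otimes Q_{Y,Z}$, and the increasing sets $\{x\in\mathcal X_j,\ z\in\mathcal Z_j\}$ exhaust it. So, at $Q$-almost every point, $h-g=\bar f_j$ for all large $j$. Define $f(x,y)=\lim_j\bar f_j(x,y)$ where the limit exists and is finite, and zero elsewhere. Then $h=f+g$, $Q$-almost everywhere.

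The functions $f$ and $g$ need not be square integrable. Let $[t]_a$ denote $t$ clipped to $[-a,a]$. Clipping is odd and $1$-Lipschitz, so $|[f]_a+[g]_a|\le|f+g|=|h|$. By dominated convergence, $[f]_a+[g]_a\to h$ in $L^2(Q)$ as $a\to\infty$. Thus $h\in\mathcal G$. \qed

\subsection{Proof of Theorem \ref{main}}

We use standard facts about a sequence with score $s$ \citep[Lemma 25.14 and Example 6.7]{vaart}. The score has mean zero, and $P_n^n$ is contiguous to $Q^n$. For mean-zero $g\in L^2(Q)$, the sum $n^{-1/2}\sum_ig(X_i,Y_i,Z_i)$ converges in law under $P_n^n$ to $N(\langle g,s\rangle,\|g\|^2)$.

\medskip
\noindent\emph{Part (i).} For bounded $u$ with mean zero, put $Q[u]=(1+u/\sqrt n)Q$. For large $n$ this is a probability law, and it has score $u$. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $nH^2(P_n,Q[u])\to\|s-u\|^2/4$. Since $d_{TV}\le H$ and $H^2$ is subadditive over products,
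\begin{equation}\label{tv}
\limsup_nd_{TV}(P_n^n,Q[u]^n)\le\|s-u\|/2 .
\end{equation}

Fix $0<\eta<1-\alpha$. The projection of $s$ onto $\mathcal G$ is $s_{\mathcal G}=E(s|Y,Z)+\Pi s$. Choose a bounded mean-zero $u$ with $\|u-s_{\mathcal G}\|\le\eta$. By Lemma~\ref{dense}, choose $r=\kappa\,d\Lambda_j/dQ\in\mathcal R$ with $\|r-(s-s_{\mathcal G})\|\le\eta$. Put $u_0=E(u|Y,Z)$. Redrawing $X$ from $p(\cdot|Z)$ maps $P_n$ to $Q_n$ and $Q[u+r]$ to $Q[u_0]$, and it cannot increase total variation. Hence (\ref{tv}) gives
\begin{equation}\label{approx}
\limsup_nd_{TV}(P_n^n,Q[u+r]^n)\le\eta,\qquad\limsup_nd_{TV}(Q_n^n,Q[u_0]^n)\le\eta .
\end{equation}

Let $\delta=\delta_j/2$. For large $n$ we have $Q[u]\ge Q/2\ge\delta\Lambda_j$. So there is a law $P_*$ such that
\[
Q[u]=(1-\delta)P_*+\delta\Lambda_j,\qquad Q[u+r]=(1-\delta)P_*+\delta\Big(1+\frac{\kappa}{\delta\sqrt n}\Big)\Lambda_j .
\]
Apply Lemma~\ref{compare} with $\epsilon=(1+\|\kappa\|_\infty)/(\delta\sqrt n)$. As $\log K_n=o(n)$,
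\begin{equation}\label{hidden}
Q[u+r]^n(\rej)\le Q[u]^n(\rej)+o(1).
\end{equation}

Put $v=\|u-u_0\|=\|u^\circ\|$. Because $s_{\mathcal G}^\circ=\Pi s$, we have $v\le\|\Pi s\|+\eta$. By Taylor expansion and the central limit theorem, the log likelihood ratio of $Q[u]^n$ to $Q[u_0]^n$ converges to $N(v^2/2,v^2)$ under the first law and to $N(-v^2/2,v^2)$ under the second. By (\ref{approx}), the test has limiting size at most $\alpha+\eta$ under $Q[u_0]^n$. The Neyman--Pearson lemma, together with (\ref{approx}) and (\ref{hidden}), yields
\[
\limsup_nP_n^n(\rej)\le\Phi(\|\Pi s\|+\eta-z_{\alpha+\eta})+\eta .
\]
Letting $\eta\to0$ proves (\ref{envelope}).

\medskip
\noindent\emph{Part (ii).} We first recall the power calculation for a sum; compare \citet[Appendix B]{wang}. Let $f\in L^2(Q)$ with $f^\circ\ne0$. Consider the CRT with statistic $\sum_if(X_i,Y_i,Z_i)$, the exact sampler, and $M\to\infty$. Replacing $f$ by $f^\circ/\sqrt n$ does not change its $p$-value.

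After this replacement, each $T^{(m)}$ is, given $(\bm Y,\bm Z)$, a sum of independent centered terms. Under $Q$, its conditional variance converges in probability to $\|f^\circ\|^2$. For $t>0$, its conditional Lindeberg sum has expectation $E[(f^\circ)^21\{|f^\circ|>t\sqrt n\}]\to0$. Hence the critical value converges in probability to $z_\alpha\|f^\circ\|$ under $Q^n$, and by contiguity under $P_n^n$. The limiting power is therefore
\begin{equation}\label{sum}
\Phi\big(\langle f^\circ,s\rangle/\|f^\circ\|-z_\alpha\big).
\end{equation}
If $f^\circ=\Pi s$, this equals the bound (\ref{envelope}). In general, choose functions $f^{(l)}$ of $(X,Y)$ with $(f^{(l)})^\circ\to\Pi s$, and let $l$ tend to infinity slowly enough with $n$.

\medskip
\noindent\emph{Part (iii).} Let $q(Z)$ be the cell containing $Z$ in a partition with $J\ge2$ cells. Along refining finite partitions that generate the Borel sets, $E\{s|X,Y,q(Z)\}\to s$ in $L^2(Q)$ by martingale convergence. After rescaling, we obtain a function $g_1$ of $(X,Y,q(Z))$ such that
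\[
v_1:=\|g_1^\circ\|^2=\langle g_1^\circ,s\rangle
\]
is arbitrarily close to $\|s^\circ\|^2$. Fix one with $v_1>\|\Pi s\|^2$. Likewise, there is a function $g_2$ of $(X,Y)$ such that $v_2:=\|g_2^\circ\|^2=\langle g_2^\circ,s\rangle$ is arbitrarily close to $\|\Pi s\|^2$. If $\Pi s=0$, take $g_2=0$.

Let $w=\min(1,\tau/\log J)$, and let $S$ list $q(Z_i)$ for $i\le wn$. Then $\log K_n\le\tau n$. Sum $g_1$ over these observations and $g_2$ over the others. The argument for (\ref{sum}), applied to the two independent blocks, gives the limiting power
\[
\Phi\big(\sqrt{wv_1+(1-w)v_2}-z_\alpha\big).
\]
This exceeds the bound (\ref{envelope}) when $v_2$ is close enough to $\|\Pi s\|^2$. For $\tau\ge\log J$, it equals $\Phi(\sqrt{v_1}-z_\alpha)$, which proves the last claim. \qed

\subsection{Proof of Theorem \ref{ceiling}}

Example 2 proves the converse, so only the upper bound remains. Put $b_0=\rho/(1+\rho)$ and $b=b_0+\sqrt\alpha$. We may assume $b<1$, since otherwise the bound is trivial. Condition throughout on $\bm Y$ and on any independent randomization of the statistic.

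The variables $T^{(0)}:=T$ and $T^{(1)},\ldots,T^{(M)}$ then have a common distribution function $F$. With independent uniform variables $U_m$, set
\[
R_m=F(T^{(m)}-)+U_m\{F(T^{(m)})-F(T^{(m)}-)\}.
\]
Each $R_m$ is uniform, and $R_m>R_0$ implies $T^{(m)}\ge T$. Let $G=\Pr(R_1>1-b|\bm Z)$, which has mean $b$. For independent pairs, the maximal correlation between the two vectors is the largest maximal correlation of a single pair \citep{witsenhausen}. Applying this to $(\widetilde{\bm X}^{(1)},\bm Z)$ gives
\[
\Var G\le\rho^2b(1-b)\le\rho^2b_0(1-b_0)+\rho^2\sqrt\alpha=\rho b_0^2+\rho^2\sqrt\alpha .
\]
The function $v\mapsto v/(v+b_0^2)$ is increasing and concave. At $v=\rho b_0^2$, it has value $b_0$ and slope $\rho^{-2}$. Cantelli's inequality therefore gives
\[
\Pr(G\le\sqrt\alpha)\le\frac{\Var G}{\Var G+b_0^2}\le b_0+\sqrt\alpha .
\]

Let $k=\lfloor\alpha(M+1)\rfloor$ and $B(g)=\Pr\{\mathrm{Binomial}(M,g)<k\}$. The function $B$ is nonincreasing, and $\int_0^1B(g)\,dg=k/(M+1)\le\alpha$. Hence $B(\sqrt\alpha)\le\sqrt\alpha$. If the test rejects and $R_0\le1-b$, then fewer than $k$ of $R_1,\ldots,R_M$ exceed $1-b$. Given $\bm Z$, the latter event has probability $B(G)$. Thus
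\[
\Pr(\rej)\le b+E\,B(G)\le b+\Pr(G\le\sqrt\alpha)+B(\sqrt\alpha)\le2b_0+3\sqrt\alpha .
\]
Averaging over the conditioning variables completes the proof. \qed

\end{document}
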